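# Minimax Regression by Self-Steering Moving Objects under Non-Stationarity and Dependence, and the Cost of Ignoring the Time Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised learning is studied for an autonomous object which travels through a non-stationary, weakly dependent noise field and uses its own measurements to decide where to go. The minimax rate for learning a Hölder function of smoothness $\alpha$ is determined in terms of the sample size, the speed limit $v$, the memory of the noise and its spatial heterogeneity. Feedback creates an error floor which does not vanish with the sample size. The optimal rate is attained by delaying one factor in the normal equations of the output layer. The minimax rate is also determined among learners which ignore the time order of the sample, such as extreme learning machines trained by least squares, ridge regression or the LASSO. Their floor $v^{\alpha/(\alpha+1)}$ is always of larger order.

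*Keywords:* Adaptive design, extreme learning machine, feedback, instrumental variables, minimax rate, mixingale, spatial statistics

## 1 Introduction

Drones, vehicles and other mobile sensors learn spatial signals from data recorded along their path. Steland [14] modeled the errors of such an object by a Lipschitz function of spatially weighted linear processes. He proved that an extreme learning machine (ELM) with $p$ hidden neurons, trained by least squares, has estimation error of order $\sqrt{p/T}$ after $T$ observations. His analysis is conditional on the whole sequence of regressors and requires the errors to be centered given that sequence.

An autonomous object, however, reacts to what it measures. When the errors are serially dependent, its position then carries information about the current error, and it can imprint a spurious landscape on its own data. On the other hand, it cannot jump. If it covers at most a distance $v$ between two measurements, a fluctuation of the noise can only be carried a short way before it dies out. We ask how accurately an object can learn when it is free to steer but limited in speed.

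Suppose that the noise can be forecast $k$ steps ahead with magnitude at most $\psi_k$, and let $\kappa$ measure its spatial heterogeneity. For a signal of smoothness $\alpha$ on $[0,1]^q$ and trajectories which cover the domain, the minimax root mean-square prediction error turns out to be of the exact order
$$T^{-\alpha/(2\alpha+q)}+\max_{k\ge1}\min\{(kv)^\alpha,\psi_k\}+\kappa v .$$
For learners which treat the sample as an unordered set, it is
$$T^{-\alpha/(2\alpha+q)}+v^{\alpha/(\alpha+1)},$$
even if the noise is unpredictable beyond two steps. Thus no choice of hidden layer or penalty makes the estimators of [14] optimal under feedback. A small change of the normal equations does, at the same computational cost.

Regression with adaptive designs is well understood for martingale difference or independent errors, see [9, 8, 11]. These errors have $\psi_1=0$, and the floors above do not arise. The closest work on dependent errors is that of Abélès, Clerico, Flynn and Neu [1], who treat linear bandits with mixing noise by forbidding the controller to use recent observations. Here the controller may use all of them. In closed-loop identification it is classical that feedback and colored noise bias least squares and can destroy identifiability [5, 6]. The use of delayed regressors as instruments is taken from that field [13].

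Wang and Phillips [17] discovered that endogeneity does not spoil kernel regression on an integrated regressor, which moves slowly relative to its range, see also [4]. Our results quantify the effect of slow motion for arbitrary dynamics. In spatial statistics, designs which depend on the response are known as preferential sampling and are handled by parametric joint models [2], including the case of moving sensors [3]. To the best of our knowledge, neither the minimax rate under a speed limit nor the gap between ordered and unordered samples has been obtained before.

Section 2 introduces the learning problem and the estimators, and Section 3 the model. Section 4 states the results, which are proved in Section 5.

## 2 Problem Setup and Machine Learning under Feedback

The object visits positions $s_1,\dots,s_T$ in $\mathcal S=[0,1]^q$ and records them together with
$$Y_t=f(s_t)+\epsilon_t(s_t),\qquad t=1,\dots,T .$$
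The response is scalar, as several outputs can be treated one at a time. The loss of an estimator $\hat f$ is the sample mean-square prediction error $\|\hat f-f\|_T^2$, where $\|g\|_T^2=T^{-1}\sum_t g(s_t)^2$.

We write $|\cdot|$ for the maximum norm on $\mathcal S$, $B(s,h)$ for its closed balls in $\mathcal S$, and $s^{(i)}$ for coordinates. The Euclidean and spectral norms are denoted by $\|\cdot\|_2$, and $\|X\|_{L_2}=(\mathbb E\|X\|_2^2)^{1/2}$.

For $\alpha>0$ let $\ell=\lceil\alpha\rceil-1$. The class $\mathcal H^\alpha$ consists of the functions whose partial derivatives up to order $\ell$ are bounded by one, those of order $\ell$ being $(\alpha-\ell)$-Hölder with constant one. In particular,
$$\delta\cos(\Omega s^{(i)}+\vartheta)\in\mathcal H^\alpha\qquad\text{if }\Omega\ge1,\ |\delta|\le\Omega^{-\alpha}/2. \tag{2.1}$$

### 2.1 Extreme learning machines with delayed normal equations

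An ELM [7] draws the weights of its hidden layers at random and fits only the output weights. We condition on the hidden weights, so that the last hidden layer is a fixed map $x:\mathcal S\to\mathbb R^p$. Put $x_t=x(s_t)$, and $x_t=0$ for $t\le0$. For a delay $k\in\mathbb N_0$ and $\lambda\ge0$ define
$$\hat\beta_k=\Big(\frac1T\sum_{t=1}^Tx_{t-k}x_t^\top+\lambda I\Big)^{-1}\frac1T\sum_{t=1}^Tx_{t-k}Y_t,\qquad \hat f_k(s)=x(s)^\top\hat\beta_k, \tag{2.2}$$
whenever the inverse exists. The case $k=0$ gives least squares and ridge regression.

### 2.2 Order-blind learners

**Definition 2.1.** A possibly randomized estimator is *order-blind* if its law given the data is unchanged by permutations of the pairs $(s_t,Y_t)$.

This covers least squares, ridge and $\ell_s$-penalized estimation on any hidden layer drawn independently of the data, also when tuned by cross-validation with random folds. It further covers kernel smoothers and fully trained networks fed with shuffled data.

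## 3 Model and assumptions

### 3.1 Non-stationary model

The leading example is the noise field of [14],
$$\epsilon_t(s)=H(U_t(s),\dots,U_{t-m}(s))-\mathbb EH(U_t(s),\dots,U_{t-m}(s)),\qquad U_t(s)=\sum_{\ell=0}^L\Phi_\ell(s)\sum_{j\ge0}C_j^{(\ell)}\varepsilon^{(\ell)}_{t-j}. \tag{3.1}$$
Here $H$ is real-valued and Lipschitz. The innovations $\varepsilon_t^{(\ell)}\in\mathbb R^d$ are independent and centered with bounded second moments, but need not be identically distributed. The index $\ell=0$, with $\Phi_0=I$, is the idiosyncratic noise. For $\ell\ge1$ the loading matrix $\Phi_\ell(s)$ depends on the distance from $s$ to the $\ell$th source. We assume that it is Lipschitz in $s$, as it is for all weight functions proposed in [14].

### 3.2 Assumptions on the errors

Let $(\mathcal F_t)_{t\in\mathbb Z}$ be a filtration. Each $\epsilon_t$ is an $\mathcal F_t$-measurable, square integrable random element of $C(\mathcal S)$, with forecasts $\mu_{t,k}=\mathbb E(\epsilon_t\mid\mathcal F_{t-k})$. We impose a spatial version of McLeish's mixingale condition [10]:
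$$\big\|\sup_s|\mu_{t,k}(s)|\big\|_{L_2}\le\psi_k,\qquad \|\operatorname{Lip}(\mu_{t,k})\|_{L_2}\le\kappa\psi_k,\qquad 1\le t\le T,\ k\ge0. \tag{3.2}$$
The sequence $(\psi_k)$ is nonincreasing with $\psi_2>0$ and $\Psi=\sum_{k\ge0}\psi_k<\infty$, and $0\le\kappa\le1$.

**Lemma 3.1.** In model (3.1), let $\mathcal F_t$ be generated by the innovations up to time $t$ and by a randomization variable independent of all innovations. Suppose that $\|C_j^{(\ell)}\|_2=O((1+j)^{-\gamma-1/2})$ for some $\gamma>1$, that $C_0^{(0)}$ is invertible, and that the $\varepsilon_t^{(0)}$ have densities with
$$\sup_t\int|p_t(z+y)-p_t(z)|\,dz=O(\|y\|_2).$$
Then (3.2) holds with $\psi_k=\psi_0(1+k)^{-\gamma}$ for some $\psi_0$, and $\kappa=\min\{1,\max_\ell\operatorname{Lip}(\Phi_\ell)\}$.

The decay assumed in [14] corresponds to $\gamma>3$, and a density condition of this form is also imposed there.

### 3.3 Assumptions on the trajectory and the regressors

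The steering is only required to be causal and to obey the speed limit $v>0$:
$$s_t\text{ is }\mathcal F_{t-1}\text{-measurable},\qquad |s_t-s_{t-1}|\le v\quad(t\ge2). \tag{3.3}$$

For constants $0<a\le A$ and $\omega\ge0$, let $\mathcal G$ be the observable event
$$aI\preceq\frac1T\sum_{t=1}^Tx_tx_t^\top\preceq AI,\qquad \frac1T\sum_{t=2}^T(x_t-x_{t-1})(x_t-x_{t-1})^\top\preceq\omega^2I .$$
The first part is the spectral condition of [14]. The number $\omega$ is the speed of the object in feature space.

In the minimax results the spectral condition is replaced by the requirement that the object covers the domain at a resolution $h_0$. Almost surely,
$$\Lambda^{-1}h_0^q\le T^{-1}\#\{t:s_t\in B(s,h_0)\}\le\Lambda h_0^q\qquad\text{for all }s\in\mathcal S. \tag{3.4}$$
Here $\Lambda$ is fixed and at least the constant $\Lambda_0(q)$ of Lemma 5.1. We work in the range
$$v\le h_0\le1/C_0,\qquad vT\ge C_0h_0^{1-q}, \tag{3.5}$$
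with $C_0$ sufficiently large. The second inequality says, up to a constant, that the path is long enough to cover the domain. Outside Lemma 3.1, the constants $C_0$, $c$ and $C$ depend only on $\alpha,q,\Lambda$ and $(\psi_k)$.

A *scenario* consists of a signal $f\in\mathcal H^\alpha$, a noise field and a trajectory satisfying (3.2)–(3.4). Put
$$\mathcal R=\inf_{\hat f}\ \sup_{\text{scenarios}}\big(\mathbb E\|\hat f-f\|_T^2\big)^{1/2},$$
and let $\mathcal R^{\rm ob}$ be the same infimum over order-blind estimators.

## 4 Asymptotic results

We start with error bounds for an arbitrary hidden layer. We then determine $\mathcal R$ and $\mathcal R^{\rm ob}$, and finally consider Gaussian linear errors. Each lower bound is obtained with a deterministic steering rule $s_t=S_t(Y_1,\dots,Y_{t-1})$ which may be disclosed to the statistician. Hence the bounds are not caused by hidden sensors or an unknown controller.

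### 4.1 Least squares, ridge regression and delayed estimation

**Theorem 4.1.** (Consistency Under Feedback)
Assume (3.2), (3.3) and $\sup_s\|x(s)\|_2^2\le Ap$. Let $\beta\in\mathbb R^p$ and $e=\sup_s|f(s)-x(s)^\top\beta|$.

(i) Least squares and ridge regression satisfy
$$\|\mathbf 1_{\mathcal G}(\hat\beta_0-\beta)\|_{L_2}\le\frac1a\Big\{\lambda\|\beta\|_2+\sqrt A\Big(e+2\Psi\sqrt{p/T}+\Psi\kappa v\Big)+\Psi\omega\Big\}.$$

(ii) If $k^2\omega^2+Akp/T\le a/4$, then $\hat\beta_k$ exists on $\mathcal G$ and
$$\|\mathbf 1_{\mathcal G}(\hat\beta_k-\beta)\|_{L_2}\le\frac2a\Big\{\lambda\|\beta\|_2+\sqrt A\Big(e+\Psi\sqrt{p/T}+\Psi\kappa v+\psi_{k+1}\Big)\Big\}.$$

Feedback thus adds $\omega+\kappa v$ to the rate $\sqrt{p/T}$ of [14]. Under the conditions of Lemma 3.1 and for $p/T=O(\omega)$, a delay of order $1/\omega$ replaces $\omega$ by $\omega^\gamma$. Choosing this delay requires no knowledge of the noise.

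**Remark 4.1.** For a controller delayed by $k$ steps, the confidence sets of [1] yield a squared prediction error of order $kp\log(T)/T+\psi_k$, with $\psi_k$ an almost sure bound on the forecasts. The corresponding terms in (ii) are $p/T+\psi_{k+1}^2$, and the controller is not delayed. In return, [1] needs neither a speed limit nor a spectral condition.

### 4.2 The minimax rate

Define
$$\Delta(v)=\max_{k\ge1}\min\{(kv)^\alpha,\psi_k\},\qquad r=T^{-\alpha/(2\alpha+q)}+\Delta(v)+\kappa v .$$
For $\psi_k\asymp k^{-\gamma}$ one has $\Delta(v)\asymp v^{\alpha\gamma/(\alpha+\gamma)}$. For geometric decay, $\Delta(v)\asymp(v\log(1/v))^\alpha$.

**Theorem 4.2.** (Minimax Rate Under Feedback)
Assume (3.5).

(i) $\mathcal R\le C(r+h_0^\alpha)$. This bound is attained by (2.2) with $\lambda=0$ and spline features.

(ii) $\mathcal R\ge c(\Delta(v)+\kappa v)$. If $h_0^\alpha\le r$, then $\mathcal R\ge cr$ and hence $\mathcal R\asymp r$.

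All conditions hold, for instance, if $h_0=v$ is small and $T\ge C_0v^{-q}$. Therefore no estimator is uniformly consistent at a fixed small speed.

The first term of $r$ is the classical rate [15]. The other two come from different maneuvers. To produce $\Delta(v)$, the object follows a fixed route and merely varies its speed by a factor of two. To produce $\kappa v$, it sidesteps towards the side on which the noise is about to be high.

### 4.3 Order-blind learning

Let $r_0=T^{-\alpha/(2\alpha+q)}+v^{\alpha/(\alpha+1)}$.

**Theorem 4.3.** (Minimax Rate Without the Time Order)
Assume (3.5).

(i) $\mathcal R^{\rm ob}\le C(r_0+h_0^\alpha)$. This bound is attained by least squares with spline features.

(ii) $\mathcal R^{\rm ob}\ge cv^{\alpha/(\alpha+1)}$, already for spatially constant errors with $\mu_{t,k}=0$ for $k\ge3$. If $h_0^\alpha\le r_0$, then $\mathcal R^{\rm ob}\asymp r_0$.

A summable nonincreasing sequence satisfies $\psi_k=o(1/k)$, so that $\Delta(v)+\kappa v=o(v^{\alpha/(\alpha+1)})$ as $v\to0$. Least squares is thus optimal among order-blind learners, and this whole class is suboptimal. Comparing terms gives the following speed limits.

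**Corollary 4.1.** Assume (3.5), $h_0\le T^{-1/(2\alpha+q)}$ and $\psi_k\asymp k^{-\gamma}$. The rate $T^{-\alpha/(2\alpha+q)}$ is attainable if and only if
$$v=O\big(T^{-(1+\alpha/\gamma)/(2\alpha+q)}\big)\quad\text{and}\quad\kappa v=O\big(T^{-\alpha/(2\alpha+q)}\big).$$
It is attainable by an order-blind learner if and only if $v=O(T^{-(1+\alpha)/(2\alpha+q)})$.

For $q=3$, $\alpha=2$ and $\gamma=4$, the limit is $T^{-3/14}$ if $\kappa=0$ and $T^{-2/7}$ if $\kappa=1$. An order-blind learner must slow down to $T^{-3/7}$.

### 4.4 Gaussian linear errors

The lower bounds above refer to the class (3.2). Up to a logarithm, the term $\Delta(v)$ is already present in the simplest case of (3.1).

**Theorem 4.4.** (Lower Bound Under Algebraic Weak Dependence)
Let $\psi_k=\psi_0(1+k)^{-\gamma}$ with $\gamma>1$ and $1/\alpha+1/\gamma\le2$. Assume (3.5) with $h_0=v^{\gamma/(\alpha+\gamma)}$. There are two scenarios with a common steering rule and stationary errors
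$$\epsilon_t=\xi_t+\sum_{j\ge1}\varphi_j\xi_{t-j},\qquad|\varphi_j|\le j^{-\gamma-1/2},\qquad\xi_t\text{ i.i.d. }\mathcal N(0,\psi_0^2/4),$$
each with its own filter, such that every estimator satisfies, in one of them,
$$\big(\mathbb E\|\hat f-f\|_T^2\big)^{1/2}\ge c\,v^{\alpha\gamma/(\alpha+\gamma)}/\sqrt{\log T}.$$

Under the decay assumed in [14], this covers all $\alpha\ge3/5$.

**Remark 4.2.** The lower bounds apply to every ELM, and Theorem 4.1 applies to every bounded hidden layer on the event $\mathcal G$. The matching upper bounds use splines tuned with knowledge of the parameters of the class. We do not claim that hidden layers with i.i.d. Gaussian weights attain them.

## 5 Proofs

We begin with the proof of Lemma 3.1. Split the argument of $H$ as $V'(s)+V''(s)$, where $V''$ collects the innovations of times at most $t-k$. By orthogonality of the innovations,
$$\big\|\sup_s\|V''(s)\|_2\big\|_{L_2}\le C(1+k)^{-\gamma},\qquad\|\operatorname{Lip}V''\|_{L_2}\le C\kappa(1+k)^{-\gamma},\qquad\|\operatorname{Lip}V'\|_{L_2}\le C\kappa .$$
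Since $V'$ is independent of $\mathcal F_{t-k}$, we have $\mu_{t,k}=Q-\mathbb EQ$ with $Q=\mathbb E[H(V'+V'')-H(V')\mid\mathcal F_{t-k}]$. The Lipschitz property of $H$ gives the first part of (3.2), and the second part for $k\le m$.

For $k>m$ write $V'(s)=Z+W(s)$, where $Z$ is the contribution of $\varepsilon_t^{(0)},\dots,\varepsilon_{t-m}^{(0)}$. It is the image of these innovations under a fixed invertible block triangular matrix, so its density also satisfies the translation bound. Hence $\bar H(y)=\mathbb EH(y+Z)$ has a bounded Lipschitz gradient, which implies
$$|\bar H(y+z)-\bar H(y)-\bar H(y'+z')+\bar H(y')|\le C\big(\|z-z'\|_2+\|y-y'\|_2\|z\|_2\big).$$
As $Z$, $W$ and $\mathcal F_{t-k}$ are independent, $\operatorname{Lip}Q\le C\{\operatorname{Lip}V''+\mathbb E(\operatorname{Lip}W)\sup_s\|V''(s)\|_2\}$. This proves Lemma 3.1. $\square$

All lower bounds use one reference route. Put $N=\lceil2/h_0\rceil\le3/h_0$, $\tau(u)=\operatorname{dist}(u,2\mathbb Z)$ and
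$$\Gamma(u)=\big(\tau(u),\tau(u/N),\dots,\tau(u/N^{q-1})\big).$$
The map $\Gamma$ is 1-Lipschitz, and $\cos(\pi K\tau(u))=\cos(\pi Ku)$ for integers $K$.

**Lemma 5.1.** Let $2N^{q-1}/T\le w\le1/N$, $u_0=0$ and $u_t-u_{t-1}\in[w/2,w]$. If $|s_t-\Gamma(u_t)|\le1/N$ for all $t$, then (3.4) holds with a constant $\Lambda_0(q)$.

*Proof.* Call $(iN^{q-1},(i+1)N^{q-1}]$ a sweep. During a sweep the last coordinate of $\Gamma$ traverses $[0,1]$ once. While any coordinate crosses a grid interval of length $1/N$, the preceding one traverses $[0,1]$ once. So the $N^q$ consecutive half-open subintervals of length $1/N$ of a sweep are mapped into the $N^q$ closed grid cells of side $1/N$, one into each.

Each subinterval contains at most $3/(Nw)$ of the $u_t$, and at least $1/(2Nw)$ if it lies in $(0,u_T]$. At least $wT/(4N^{q-1})$ sweeps are completed and at most $2wT/N^{q-1}$ are begun. Every cell is thereby assigned between $T/(8N^q)$ and $6T/N^q$ times. The ball $B(s,h_0)$ contains all $s_t$ assigned to a cell containing $s$, and it contains points assigned to at most $10^q$ cells. $\square$

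Under (3.5) we have $2N^{q-1}/T\le v/8$ and $v/4\le1/N$, so every $w\in[v/8,v/4]$ is admissible.

**Lemma 5.2.** Let $P_0,P_1$ be the laws of the data under signals $f_0,f_1$. If $\operatorname{TV}(P_0,P_1)\le1/4$ and $P_0(\|f_1-f_0\|_T\ge\rho)\ge1/2$, then every estimator has $\max_i\mathbb E_i\|\hat f-f_i\|_T^2\ge\rho^2/16$.

*Proof.* Integrate $\|\hat f-f_0\|_T^2+\|\hat f-f_1\|_T^2\ge\|f_1-f_0\|_T^2/2$ against $\min(dP_0,dP_1)$. $\square$

In the lower bounds, $\sigma=\psi_0/2$, the $\xi_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and generate $(\mathcal F_t)$, and $\operatorname{sign}0=1$. We write $c_*$ for a sufficiently small positive constant.

**Lemma 5.3.** Consider a scenario with $f_0=0$ and $Y_t=Z_t+\xi_t$, where $s_t$ and $Z_t$ are functions of $\xi_1,\dots,\xi_{t-1}$. Suppose that the speed limit and (3.4) hold for all values of the $\xi_t$. Then $s_t=S_t(Y_1,\dots,Y_{t-1})$ for a deterministic rule. This rule, any $f_1\in\mathcal H^\alpha$ and the errors $\xi_t$ form a second scenario, and
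$$\operatorname{TV}(P_0,P_1)^2\le\frac1{4\sigma^2}\sum_{t=1}^T\mathbb E_0(Z_t-f_1(s_t))^2 .$$

*Proof.* The recursion $\xi_t=Y_t-Z_t$ shows that $\xi\mapsto Y$ is a causal bijection of $\mathbb R^T$. This defines the rule, which satisfies the constraints for all responses. Given its past, $Y_t$ is $\mathcal N(Z_t,\sigma^2)$ under $P_0$ and $\mathcal N(f_1(s_t),\sigma^2)$ under $P_1$. Apply the chain rule for relative entropy and Pinsker's inequality. $\square$

### 5.1 Proof of Theorem 4.1

Let $M=T^{-1}\sum_tx_{t-k}x_t^\top$, let $u$ be a unit vector, and put $y=(T^{-1}\sum_t(u^\top x_t)^2)^{1/2}$. On $\mathcal G$ we have $y\ge\sqrt a$. Treating $t>k$ and $t\le k$ separately gives
$$\frac1T\sum_t\big(u^\top(x_t-x_{t-k})\big)^2\le k^2\omega^2+Akp/T\le a/4 .$$
Thus $u^\top Mu\ge y^2-y\sqrt a/2\ge a/2$, and $\|(M+\lambda I)^{-1}\|_2\le2/a$. For $k=0$ this norm is at most $1/a$. Moreover,
$$(M+\lambda I)(\hat\beta_k-\beta)=-\lambda\beta+\frac1T\sum_tx_{t-k}\big(f(s_t)-x_t^\top\beta\big)+\frac1T\sum_tx_{t-k}\epsilon_t(s_t). \tag{5.1}$$
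We repeatedly use that, for vectors $z_t$ and scalars $b_t$,
$$\Big\|\frac1T\sum_tz_tb_t\Big\|_2\le\Big\|\frac1T\sum_tz_tz_t^\top\Big\|_2^{1/2}\Big(\frac1T\sum_tb_t^2\Big)^{1/2}. \tag{5.2}$$
On $\mathcal G$ it bounds the middle term of (5.1) by $\sqrt A\,e$.

For the last term we use the martingale decomposition of a mixingale, moving the position back in time together with the filtration. Put
$$D_{t,j}=\mu_{t,j}(s_{t-j})-\mu_{t,j+1}(s_{t-j})\quad(0\le j<t),\qquad R_{t,j}=\mu_{t,j}(s_{t-j+1})-\mu_{t,j}(s_{t-j})\quad(1\le j<t).$$
By (3.2) and (3.3), $\|R_{t,j}\|_{L_2}\le\kappa v\psi_j$. Since $s_{t-j}$ is $\mathcal F_{t-j-1}$-measurable, $\mu_{t,j+1}(s_{t-j})$ is the conditional expectation of $\mu_{t,j}(s_{t-j})$ given $\mathcal F_{t-j-1}$. Hence $\|D_{t,j}\|_{L_2}\le\psi_j$. For fixed $i\ge j$ the vectors $x_{t-i}D_{t,j}$ are martingale differences in $t$, and therefore
$$\Big\|\frac1T\sum_{t>i}x_{t-i}D_{t,j}\Big\|_{L_2}\le\psi_j\sqrt{Ap/T}. \tag{5.3}$$

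For $t>k$, telescoping yields
$$\epsilon_t(s_t)=\sum_{j=0}^kD_{t,j}+\sum_{j=1}^kR_{t,j}+\mu_{t,k+1}(s_{t-k}).$$
Multiply by $x_{t-k}/T$ and sum over $t$. Applying (5.3) to the first sum and (5.2) to the other terms proves (ii).

For (i) we move the features back as well:
$$x_t\epsilon_t(s_t)=\sum_{j=0}^{t-1}x_{t-j}D_{t,j}+\sum_{j=1}^{t-1}x_{t-j}R_{t,j}+\sum_{j=1}^{t-1}(x_{t-j+1}-x_{t-j})\mu_{t,j}(s_{t-j+1})+x_1\mu_{t,t}(s_1).$$
Average over $t$, and apply (5.3) or (5.2) for each fixed $j$. On $\mathcal G$ the four parts have $L_2$-norms at most $\Psi\sqrt{Ap/T}$, $\sqrt A\,\Psi\kappa v$, $\Psi\omega$ and $\Psi\sqrt{Ap}/T$. This proves (i). $\square$

### 5.2 Proof of Theorem 4.2 (i) and Theorem 4.3 (i)

Let $h\ge h_0$ with $1/h\in\mathbb N$. Let $V_h$ be the space of tensor product splines of degree $\lceil\alpha\rceil$ with simple knots on the grid of mesh $h$. Its dimension is $p\asymp h^{-q}$, and every $f\in\mathcal H^\alpha$ is within $Ch^\alpha$ of $V_h$ in the supremum norm [12, Ch. 12]. Take for $x$ an $L_2(\mathcal S)$-orthonormal basis of $V_h$.

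Let $g\in V_h$ with $\int g^2=1$, and put $G(s)=h^{-q}\int_{B(s,2h)}g^2$. The function $g$ is continuous and is a polynomial of bounded degree on each grid cell. Equivalence of norms on such polynomials and scaling give
$$g(s)^2\le CG(s),\qquad(g(s)-g(s'))^2\le C|s-s'|^2h^{-2}G(s)\quad\text{for }|s-s'|\le h. \tag{5.4}$$
By (3.4), a ball of radius $2h$ contains at most $CTh^q$ of the $s_t$. Fubini's theorem then gives $T^{-1}\sum_tG(s_t)\le C$. Hence $\|x(s)\|_2^2\le Cp$, and the upper bounds in $\mathcal G$ hold with $A=C$ and $\omega=Cv/h$.

For the lower bound in $\mathcal G$, (3.4) and (5.4) yield
$$\Lambda^{-1}h_0^q\le\frac1T\sum_t\int_{B(s_t,h_0)}g^2\le(2h_0)^q\big\{2\|g\|_T^2+C(h_0/h)^2\big\}.$$
So $\mathcal G$ holds almost surely with a constant $a>0$ as soon as $h\ge C_1h_0$, for a suitable $C_1$. Choose $\beta$ with $e\le Ch^\alpha$, and note that $\|\hat f_k-f\|_T\le e+\sqrt A\|\hat\beta_k-\beta\|_2$.

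Put $\bar r=r+h_0^\alpha$, and take $h$ between $C_2\bar r^{1/\alpha}$ and $2C_2\bar r^{1/\alpha}$, where $C_2\ge C_1$. This is possible when $C_0$ is large. Let $k\ge0$ be minimal with $\psi_{k+1}\le\Delta(v)$. If $k\ge1$, then $\psi_k>\Delta(v)$, which forces $(kv)^\alpha\le\Delta(v)$. In either case $kv\le h/C_2$. By (3.5),
$$k\omega\le C/C_2,\qquad kp/T\le Ch^{1-q}/(C_2vT)\le C/C_2,$$
with $C$ independent of $C_2$. For large $C_2$, Theorem 4.1 (ii) therefore bounds the risk by
$$C\big(h^\alpha+(Th^q)^{-1/2}+\kappa v+\Delta(v)\big)\le C\bar r .$$

For least squares choose $h$ in the same way, with $r_0$ in place of $r$. Then $\omega+\kappa v\le Cv^{\alpha/(\alpha+1)}$, and Theorem 4.1 (i) gives the bound $C(r_0+h_0^\alpha)$. $\square$

### 5.3 Proof of Theorem 4.2 (ii)

*The term $\Delta=\Delta(v)$.* Put $k=\lceil\Delta^{1/\alpha}/v\rceil$. Any maximizer in the definition of $\Delta$ is at least $k$, so $\psi_k\ge\Delta$. Let $n=\max(1,\lfloor k/2\rfloor)$. Since $v$ is small, we have $\Delta\le\psi_2$ and thus
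$$\psi_{2n}\ge\Delta,\qquad\Delta^{1/\alpha}/3\le nv\le1 .$$
Put $K=\lceil8/(nv)\rceil$ and $w=2/(Kn)\in[v/8,v/4]$. By (2.1), $f_1(s)=\delta\cos(\pi Ks^{(1)})$ belongs to $\mathcal H^\alpha$ for $\delta=c_*\Delta$.

Let $\eta_{-1}=\eta_0=1$ and $\eta_i=\operatorname{sign}\xi_{in}$ for $i\ge1$. Put $\nu_i=2$ if $\eta_i=\eta_{i-1}$, and $\nu_i=1$ otherwise. Starting from $u_0=0$, define for $t=in+j$ with $i\ge0$ and $1\le j\le n$
$$u_t=u_{t-1}+\nu_iw/2,\qquad s_t=\Gamma(u_t).$$
Condition (3.3) is clear, and (3.4) follows from Lemma 5.1. The phase $\pi Ku_t$ advances by $\pi\nu_i$ during block $i$. By induction $\cos(\pi Ku_{in})=\eta_{i-1}$, and so
$$f_1(s_t)=\delta\,\eta_{i-1}\cos(\pi\nu_ij/n).$$
For $i\ge2$ the fair sign $\eta_{i-1}$ is independent of $\nu_i$. Hence $f_1(s_t)$ is then centered, and it is independent of $\mathcal F_{t-l}$ for $l>2n$.

Put $Z_t=f_1(s_t)\mathbf 1\{t>2n\}$, regarded as a function of the $\xi_i$, and $\epsilon_t=\xi_t+Z_t$. The forecasts $\mu_{t,l}$ are bounded by $\delta\le\psi_{2n}/2$ for $1\le l\le2n$ and vanish for $l>2n$. So (3.2) holds. Lemma 5.3 gives
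$$\operatorname{TV}^2\le n\delta^2/(2\sigma^2)\le c_*^2\,n\psi_{2n}^2/(2\sigma^2)\le c_*^2\,\Psi\psi_0/(2\sigma^2).$$
The mean of $\cos^2(\pi\nu_ij/n)$ over a complete block is at least $1/2$, and $T\ge n$. Hence $\|f_1\|_T\ge\delta/2$, and Lemma 5.2 yields $\mathcal R\ge c\Delta$.

*The term $\kappa v$.* Let $w=v/8$ and $y_t=w+(1-2w)\tau(tw)$. Put $\eta_1=0$ and $\eta_t=\operatorname{sign}\xi_{t-1}$ for $t\ge2$. Obtain $s_t$ from $\Gamma(tw)$ by replacing the first coordinate with $y_t+w\eta_t$. The steps are at most $3w$, and $|s_t-\Gamma(tw)|\le2w$, so (3.3) and (3.4) hold. The field
$$\epsilon_t(s)=\xi_t+\tfrac12\kappa\psi_1\eta_t\,(s^{(1)}-y_t)$$
satisfies (3.2), with $\mu_{t,l}=0$ for $l\ge2$. For $t\ge2$ we have $\epsilon_t(s_t)=\xi_t+\delta$, where $\delta=\kappa\psi_1w/2$. Lemma 5.3 with $f_1\equiv\delta$ gives $\operatorname{TV}\le\delta/(2\sigma)\le1/4$. Lemma 5.2 yields $\mathcal R\ge c\kappa v$.

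*The classical term.* Let $h_0^\alpha\le r$. If $T^{-\alpha/(2\alpha+q)}<r/2$, the two bounds above suffice. Otherwise $h_0\le CT^{-1/(2\alpha+q)}$, and we can take $h\asymp T^{-1/(2\alpha+q)}$ with $h\ge4h_0$ and $1/h\in\mathbb N$.

Use the trajectory $\Gamma(tv/8)$ and the errors $\xi_t$. Let $\phi$ be smooth, supported in $(-1/2,1/2)^q$ and equal to one on $[-1/4,1/4]^q$. Put $g_i(s)=c_*h^\alpha\phi((s-z_i)/h)$, where the $z_i$ are the centers of the $h^{-q}$ grid cells. Every sum of a subset of the $g_i$ lies in $\mathcal H^\alpha$, and (3.4) gives $\|g_i\|_T^2\asymp c_*^2/T$.

Adding one $g_i$ changes the law of the data by at most $Cc_*$ in total variation. We apply Lemma 5.2 to the loss in each cell and average over the subsets, which is Assouad's argument [16, Sect. 2.7.2]. This gives $\mathcal R^2\ge ch^{-q}/T\ge cT^{-2\alpha/(2\alpha+q)}$. $\square$

### 5.4 Proof of Theorem 4.3 (ii)

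We construct two scenarios with opposite signals whose unordered samples have almost the same law. Put
$$w=v/8,\qquad n=\lfloor T/2\rfloor,\qquad K=\lceil v^{-1/(\alpha+1)}\rceil,\qquad\delta=c_*v^{\alpha/(\alpha+1)} .$$
Then $Kw\le1/4$, and $g(s)=\delta\cos(\pi Ks^{(1)})$ lies in $\mathcal H^\alpha$. Define
$$z_b=\Gamma(2bw),\qquad g_b=g(z_b)=\delta\cos(2\pi Kwb),\qquad\theta_b=2\sum_{i=1}^{b-1}g_i .$$
For $0<y\le1/2$, sums of $\cos(2\pi yi)$ over consecutive integers $i$ are bounded in absolute value by $1/\sin(\pi y)\le1/(2y)$. Taking $y=Kw$ and $y=2Kw$, and using $vT\ge C_0$, we get
$$|\theta_b|\le\frac{\delta}{Kw}\le8c_*,\qquad\sum_{b=1}^ng_b^2\ge\delta^2\Big(\frac n2-\frac1{8Kw}\Big)\ge\frac{\delta^2T}8. \tag{5.5}$$

*The rule.* Start with $\eta_1=1$. For $b=1,\dots,n$ let $(s_{2b-1},s_{2b})=(z_b,z_{b-1})$ if $\eta_b=1$, and use the reverse order if $\eta_b=-1$. Put
$$\nu_{2b-1}=g(s_{2b-1})+\theta_b\eta_b,\qquad\nu_{2b}=g(s_{2b})-\theta_b\eta_b .$$
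Let $\eta_{b+1}=1$ if $|Y_{2b}|$ exceeds the median of the absolute value of a $\mathcal N(\nu_{2b},\sigma^2)$ variable, and $\eta_{b+1}=-1$ otherwise. If $T$ is odd, put $s_T=z_n$. The steps are at most $4w$, and $|s_t-\Gamma(tw)|\le2w$. So (3.3) and (3.4) hold.

*The scenarios.* In scenario $\pm$ the signal is $\pm g$, and the errors are defined recursively by
$$\epsilon_{2b-1}=\xi_{2b-1}\pm\theta_b\eta_b,\qquad\epsilon_{2b}=\xi_{2b}\mp\theta_b\eta_b,$$
with $\epsilon_T=\xi_T$ for odd $T$. Then $Y_t=\pm\nu_t+\xi_t$ for $t\le2n$. By symmetry of the normal law, $\eta_{b+1}$ is in both scenarios a fair sign independent of $\mathcal F_{2b-1}$. As $\theta_1=0$, it follows that $\mu_{t,l}=0$ for $l\ge3$. By (5.5), condition (3.2) holds once $8c_*\le\psi_2/2$.

*The unordered samples.* Rearrange the $b$th pair of observations so that the visit to $z_b$ comes first. Whatever the value of $\eta_b$, the pair becomes
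$$\big(z_b,\ \pm(g_b+\theta_b)+\xi_b'\big),\qquad\big(z_{b-1},\ \pm(g_{b-1}-\theta_b)+\xi_b''\big).$$
Here $(\xi_b',\xi_b'')$ arises from $(\xi_{2b-1},\xi_{2b})$ by an $\mathcal F_{2b-2}$-measurable permutation. Its conditional law given $\mathcal F_{2b-2}$ is therefore $\mathcal N(0,\sigma^2I)$, and all these variables are i.i.d.

Since $g_b-\theta_{b+1}=-(g_b+\theta_b)$, the two observations belonging to $z_b$, $1\le b<n$, have the means $g_b+\theta_b$ and $-(g_b+\theta_b)$ in *both* scenarios. Exchange these two observations in scenario $-$.

The resulting lists have the same deterministic positions and independent Gaussian responses of variance $\sigma^2$. Their means agree except in at most three entries, where they differ by at most $2(\delta+8c_*)$. For small $c_*$ their laws are within $1/4$ in total variation. The rearrangements change neither the loss function nor the output law of an order-blind estimator. Lemma 5.2 and (5.5) therefore give $\mathcal R^{\rm ob}\ge c\delta$.

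The classical term follows as in Section 5.3, with $r_0$ in place of $r$. $\square$

### 5.5 Proof of Theorem 4.4

The object will steer so that the signal at its position equals its forecast of the noise. Put
$$n=\lceil h_0/v\rceil,\qquad\delta=c_*h_0^\alpha,\qquad\zeta=\frac{\delta}{6\sqrt{\log T}},\qquad\varphi_j=\frac{\zeta}{\sigma n^{3/2}}\,(n-|j-n|)_+ .$$
Since $h_0^\alpha=(h_0/v)^{-\gamma}\le2^\gamma n^{-\gamma}$, for small $c_*$ we have
$$\varphi_j\le j^{-\gamma-1/2},\qquad\zeta\le\psi_{2n}/2,\qquad\sum_j\varphi_j=\zeta\sqrt n/\sigma\le1/16 .$$

First start the filter at rest, so that $Z_t=\sum_{j=1}^{t-1}\varphi_j\xi_{t-j}$ and $\epsilon_t=\xi_t+Z_t$. Direct summation gives
$$\operatorname{Var}Z_t\le\zeta^2,\qquad\operatorname{Var}(Z_t-Z_{t-1})\le2\zeta^2/n^2,\qquad\operatorname{Var}Z_t\ge2\zeta^2/3\quad(t\ge2n).$$
Both this process and its stationary version satisfy (3.2).

Let $\tilde Z_t=Z_t$ before the first time at which $|Z_t|>\delta/2$ or $|Z_t-Z_{t-1}|>\delta/n$. From that time on, freeze $\tilde Z_t$ at its preceding value. By the Gaussian tail bound, the event $\mathcal B$ that freezing occurs by time $T$ has probability at most $4T^{-7/2}$.

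*The trajectory.* Take $w=2N^{q-1}/T$, so that the last coordinate of $\Gamma(tw)$ is $y_t=\tau(2t/T)$. Put $\varrho=2/(vT)$. Let $\chi$ map each interval $[(i-1)/N,i/N]$ to its midpoint, except within distance $\varrho/N$ of the interior grid points, where $\chi$ interpolates linearly between adjacent midpoints. Then
$$|\chi(y)-y|\le1/(2N),\qquad|\chi(y_t)-\chi(y_{t-1})|\le1/(\varrho T)=v/2 .$$
Call $t$ a transit time if $y_t$ lies in an interpolation zone. There are at most $2\varrho T+2N\le10/v$ transit times.

Obtain $s_t$ from $\Gamma(tw)$ by replacing the last coordinate with
$$\chi(y_t)+\frac{\arcsin(\tilde Z_t/\delta)}{2\pi N}.$$
The second summand is at most $1/(12N)$ in absolute value, and its increments are at most $1/(Nn)\le v/2$. So the speed limit and (3.4) hold for all values of the $\xi_t$.

*Closeness of the laws.* The function $f_1(s)=-\delta\sin(2\pi Ns^{(q)})$ lies in $\mathcal H^\alpha$. Outside $\mathcal B$ it satisfies $f_1(s_t)=Z_t$ at all non-transit times. Also $\mathbb E_0(Z_t-f_1(s_t))^4\le C\delta^4$ for every $t$. Lemma 5.3 and the Cauchy–Schwarz inequality give
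$$\operatorname{TV}(P_0,P_1)^2\le C\delta^2\big(1/v+T\,\mathbb P(\mathcal B)^{1/2}\big)\le Cc_*^2\,h_0^{2\alpha}/v .$$
The condition $1/\alpha+1/\gamma\le2$ means that $h_0^{2\alpha}\le v$. Hence $\operatorname{TV}(P_0,P_1)\le1/8$ for small $c_*$.

*Separation.* By (3.5), at least $T/2$ times $t\ge2n$ are not transit times. At each of them $\mathbb P(|Z_t|<\zeta/10)\le1/10$. By Markov's inequality, with probability at least $4/5$ we have $|Z_t|\ge\zeta/10$ for at least half of these times. Removing $\mathcal B$ leaves $P_0(\|f_1\|_T\ge\zeta/20)\ge3/4$.

*Stationarity.* Keep the steering rule, and replace the errors of scenario $0$ by their stationary version. The response vector changes from $\mathbb M\xi$ to $\mathbb M\xi+b$. Here $\|\mathbb M-I\|_2\le\sum_j\varphi_j\le1/2$, and $b$ depends only on $(\xi_t)_{t\le0}$, with $\mathbb E\|b\|_2^2\le2n\zeta^2$. The positions are functions of the responses, so the law of the data moves by at most
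$$\mathbb E\|\mathbb M^{-1}b\|_2/(2\sigma)\le\zeta\sqrt{2n}/\sigma\le1/8$$
in total variation. Lemma 5.2 now applies with $\rho=\zeta/20$. $\square$
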